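# Gaussian matrix models for β-ensembles: the multiplicity and the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric matrices with jointly Gaussian entries which have $n\ge2$ eigenvalues of the same multiplicity $m$, and ask when these eigenvalues can follow the Gaussian $\beta$-ensemble. For every positive integer $\beta$ we give the complete answer: either $\beta\in\{1,2,4\}$ and $\beta$ divides $m$, or $\beta(n-1)$ is at most the Radon–Hurwitz number of $m$. In particular, the octonionic exponent $\beta=8$ occurs exactly when $2^{4n-5}$ divides $m$. We also show that for $n=3$ the possible exponents are the positive multiples of $1/3$, and that for $n\ge3$ the spectrum of the associated Brownian motion can be a Dyson process only if $\beta\in\{1,2,4\}$.

## 1 Introduction

The Gaussian $\beta$-ensemble is the law on $\lambda_1>\dots>\lambda_n$ with density

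$$C_{\beta,n}\,\Delta(\lambda)^\beta\exp\Big(-\frac12\sum_i\lambda_i^2\Big),\qquad \Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j).\tag{1}$$

For $\beta=1,2,4$ it describes the spectrum of Gaussian Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$, and Brownian entries give Dyson processes [5]. Dyson's threefold way [6] derives these three cases from symmetry assumptions. In each of them, the real form of the matrix has eigenvalues of multiplicity $m=\beta$.

This raises two questions: which exponents can Gaussian matrices produce, and how is the exponent related to the multiplicity? Bakry and Zani [2] studied matrices on Clifford algebras and found arbitrarily large multiplicities, but only the exponents $1,2,4$. Li [14] studied two models on the octonions, both of multiplicity 8. One has exponent 8 and size 2 (see also [8, §1.3.5]), while the other has exponent 2 and any size. Thus neither number determines the other.

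Beyond size 2, the exponent 8 is harder to reach. The real form of a generic $3\times3$ Hermitian octonionic matrix has six eigenvalues of multiplicity 4 [3]. Forrester [9] obtained (1) with $\beta=8$, $n=3$ by using instead the eigenvalues of the exceptional Jordan algebra, which has no analogue for $n\ge4$. The tridiagonal matrices of Dumitriu and Edelman [4] realize (1) for all $\beta$ and $n$, but their entries are not Gaussian. Edelman [7] has proposed a formal calculus of Gaussian entries with $\beta$ components.

In this paper we assume no algebra structure and no symmetry. A *Gaussian model of type $(n,m,\beta)$* is a real symmetric random matrix of size $mn$, with jointly Gaussian entries, whose spectrum consists of $n$ eigenvalues of multiplicity $m$ with law (1). The mean and the covariance are arbitrary, and the covariance may be degenerate. Recall that the Radon–Hurwitz number is

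$$\rho(m)=8p+2^q\qquad\text{for } m=2^{4p+q}\times\text{odd},\quad 0\le q\le3.$$

Our main result, Theorem 4.1, states that for integers $n\ge2$ and $\beta\ge1$, a Gaussian model exists if and only if

$$\big(\beta\in\{1,2,4\}\ \text{ and }\ \beta\mid m\big)\qquad\text{or}\qquad \rho(m)\ge\beta(n-1).\tag{2}$$

So every integer exponent occurs in every size. However, since $\rho(m)\le 2\log_2m+2$, all but the three classical ones require $m\ge2^{\beta(n-1)/2-1}$. For $\beta=8$ and $n=2,3,4,\dots$, the smallest multiplicities are $8,128,2048,\dots$. The equality $m=\beta$ is possible only for $\beta=1,2,4$, and for $\beta=8$ with $n=2$.

The existence of the models follows easily from [4], and the substance of the theorem is the obstruction. For $n=2$ it is the Radon–Hurwitz theorem [12, 15], which also enters the crossing rule of Friedland, Robbin and Sylvester [11]. For general $n$ we send one eigenvalue to infinity, and show that the law of the spectrum forces a multiplicative structure on the limit.

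The paper is organized as follows. Section 2 contains the algebra, and Section 3 the measure-theoretic tools. Section 4 states and proves the main results, including models with fractional exponent for $n=3$ and the restriction on Dyson processes. Section 5 collects some remarks.

## 2 Conformal matrices and Hurwitz spaces

We fix $m\ge1$. For real matrices of the same shape we set $\langle x,y\rangle=\frac1m\operatorname{trace}(x^Ty)$ and $|x|^2=\langle x,x\rangle$. Let $\mathbb S_N$ be the space of real symmetric $N\times N$ matrices. Let $\Sigma_n\subset\mathbb S_{mn}$ be the closed cone of matrices with characteristic polynomial $\prod_{i=1}^n(t-\lambda_i)^m$, where $\lambda_1\ge\dots\ge\lambda_n$. For $x\in\Sigma_n$ we have $|x|^2=\sum\lambda_i^2$, and $m$ divides the rank of $x$.

**Definition 2.1.** A matrix $B$ with $m$ columns is *conformal* if $B^TB=|B|^2I$. A *Hurwitz space* is a linear space of conformal $m\times m$ matrices.

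The Radon–Hurwitz theorem [12, 15] says that the largest dimension of a Hurwitz space is $\rho(m)$. After multiplication by an orthogonal matrix, a nonzero Hurwitz space contains $I$. By polarization, its elements orthogonal to $I$ are then antisymmetric, and orthonormal ones anticommute and have square $-I$.

A *copy of $\mathbb H$* is the span of $I,i,j,ij$, where $i,j$ are anticommuting antisymmetric orthogonal $m\times m$ matrices.

**Lemma 2.2.** *A Hurwitz space which contains a copy of $\mathbb H$ is equal to it.*

*Proof.* An element orthogonal to this copy anticommutes with $i$, $j$ and $ij$. The first two relations imply that it commutes with $ij$, so it is zero. ∎

We shall use two elementary facts. First, if $BB^T\in\Sigma_n$, then $B$ is conformal, because $B^TB$ and $BB^T$ have the same nonzero eigenvalues. Second, if $B\ne0$ is conformal and $c\in\mathbb R$, then

$$B'B^T+BB'^T+cBB^T=0\quad\Longrightarrow\quad\operatorname{range}B'\subset\operatorname{range}B.\tag{3}$$

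To see this, multiply on the left by the projection onto $(\operatorname{range}B)^\perp$ and on the right by $B$.

**Definition 2.3.** Let $V\subset\mathbb S_N$ be a linear space. A *factor space* of $V$ is a nonzero linear space $\mathcal B$ of $N\times m$ matrices with $BB^T\in V$ for all $B\in\mathcal B$. A *block of size $k$* is a factor space of dimension $4k$ which is stable under right multiplication by some copy of $\mathbb H$.

By polarization, $BB'^T+B'B^T\in V$ for all $B,B'\in\mathcal B$. For $0\neq B\in\mathcal B$ we put

$$\mathcal A_B=\{\alpha\in\mathbb R^{m\times m}:B\alpha\in\mathcal B\},\qquad\delta(\mathcal B)=\min_{B\ne0}\dim\mathcal A_B.$$

Finally, let $\kappa(V)+1$ be the dimension of the real algebraic cone $\{x\in V:\operatorname{rank}x\le m\}$.

**Lemma 2.4.** *Let $\mathcal B$ be a factor space of a linear space $V\subset\Sigma_n$.*

1. *Each $\mathcal A_B$ is a Hurwitz space containing $I$, and $\dim\mathcal B-\delta(\mathcal B)\le\kappa(V)$.*
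2. *If $\mathcal B$ is a block of size $k$, then $4(k-1)\le\kappa(V)$.*
3. *If $\delta(\mathcal B)\ge3$, then either $\mathcal B=B\mathcal A_B$ for every $0\ne B\in\mathcal B$, or $\mathcal B$ is contained in a block of $V$ of size at least 2.*

*Proof.* The elements of $\mathcal B$ are conformal, hence so are those of $\mathcal A_B$. By (3), the differential of $B\mapsto BB^T$ at $B\neq0$ has kernel $\{B\alpha:\alpha\in\mathcal A_B,\ \alpha+\alpha^T=0\}$, of dimension $\dim\mathcal A_B-1$. The image of this map therefore contains a manifold of dimension $\dim\mathcal B-\delta(\mathcal B)+1$. This proves the first statement. For a block, Lemma 2.2 gives $\delta(\mathcal B)=4$, and the second statement follows.

For the third, if all nonzero elements have the same range, we are in the first case. Otherwise let $B,B'$ be nonzero with different ranges. The rank of $BB^T+B'B'^T$ exceeds $m$, so it equals $2m$, and the matrix $(B\ B')$ is injective. Consider

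$$\mathcal Y=\{Y\in\mathbb R^{m\times m}:BYB'^T+B'Y^TB^T\in V\}.$$

If $s>0$ is a singular value of $Y\in\mathcal Y$ with multiplicity $q$, then

$$(B\ B')\begin{pmatrix}sI&Y\\Y^T&sI\end{pmatrix}(B\ B')^T\in V$$

has rank $2m-q$. Hence $q=m$, and $\mathcal Y$ is a Hurwitz space.

By polarization, $\mathcal Y$ contains $\alpha\alpha'^T$ for $\alpha\in\mathcal A_B$, $\alpha'\in\mathcal A_{B'}$. Since $\mathcal A_{B'}$ is stable under transposition, $\mathcal Y$ contains $\mathcal A_B$, $\mathcal A_{B'}$ and all the products $\alpha\alpha'$. Choose unit elements $i\in\mathcal A_B$ orthogonal to $I$, and $j\in\mathcal A_{B'}$ orthogonal to $I$ and $i$. Then $\mathcal Y$ is the span of $I,i,j,ij$ by Lemma 2.2. It is generated as an algebra by $\mathcal A_B$, and also by $\mathcal A_{B'}$, since both have dimension at least 3.

Two elements with the same range can be compared with a third one of different range. So all the $\mathcal A_B$ generate the same copy of $\mathbb H$, and $\mathcal Y=\mathbb H$ for every pair with different ranges.

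Choose a basis $(B_l)$ of $\mathcal B$ with pairwise different ranges. This is possible because at each step we only have to avoid finitely many proper subspaces. For $C=\sum B_lq_l$ with $q_l\in\mathbb H$,

$$CC^T=\sum_l|q_l|^2B_lB_l^T+\sum_{l<l'}\big(B_lq_lq_{l'}^TB_{l'}^T+B_{l'}q_{l'}q_l^TB_l^T\big)\in V.$$

Thus $\sum B_l\mathbb H$ is a block. It contains two different ranges, so its size is at least 2. ∎

The number $\delta(\mathcal B)$ plays the part of the secant defect in Zak's theory of projective varieties [17].

## 3 Ruled measures on matrices

Fix $\beta>0$ and set

$$d_n=n+\beta\,\frac{n(n-1)}2,\qquad\text{so that}\qquad d_n=d_{n-1}+1+\beta(n-1).$$

For measures, $\mu\asymp\nu$ means that $c\nu\le\mu\le c^{-1}\nu$ for some $c>0$. Let $\mu_n$ be the measure on $\Sigma_n$ which is invariant under orthogonal conjugation and whose image under $x\mapsto\lambda(x)$ is $\Delta^\beta d\lambda$. It is homogeneous of degree $d_n$.

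**Definition 3.1.** A linear space $V\subset\Sigma_n$ has *exponent $\beta$* if the image of its Lebesgue measure under $x\mapsto\lambda(x)$ is $\asymp\Delta^\beta d\lambda$.

By homogeneity, such a space has dimension $d_n$.

**Lemma 3.2.** *A Gaussian model of type $(n,m,\beta)$ is the standard Gaussian vector of a linear space $V\subset\Sigma_n$ of exponent $\beta$.*

*Proof.* In a suitable orthonormal basis, $X=\sum(c_l+\sigma_lg_l)e_l$, where $\sigma_l\ge0$ and the $g_l$ are independent standard Gaussians. By (1), $\mathbb Ee^{-s|X|^2}=(1+2s)^{-d_n/2}$. Taking logarithmic derivatives,

$$\sum_l\Big(\frac{\sigma_l^2}{1+2s\sigma_l^2}+\frac{c_l^2}{(1+2s\sigma_l^2)^2}\Big)=\frac{d_n}{1+2s}.$$

Uniqueness of partial fractions gives $c_l=0$ and $\sigma_l\in\{0,1\}$. So $X$ is standard Gaussian on a linear space, which lies in the closed set $\Sigma_n$. It remains to multiply its law by $e^{|x|^2/2}$. ∎

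### 3.1 Rulings

To take limits, we replace a single linear space by a mixture of flats (affine subspaces), as for flat processes in stochastic geometry [16]. Let $E$ be a Euclidean space, $\Omega\subset E$ an open convex set, and $G(E)$ the compact space of all linear subspaces of $E$. The subsets of $G(E)$ used below are closed or semialgebraic, hence measurable.

**Definition 3.3.** A *ruling* on $\Omega$ is a Radon measure on $G(E)\times\Omega$ of the form

$$\pi=\int\delta_{V(F)}\otimes\operatorname{Leb}_{F\cap\Omega}\ \Theta(dF).$$

Here $\Theta$ is a $\sigma$-finite measure on the flats meeting $\Omega$, and $V(F)$ is the direction of $F$. The *intensity* of $\pi$ is its marginal on $\Omega$. A *$\beta$-ruling of size $n$* is a ruling on $\mathbb S_{mn}$ with intensity $\asymp\mu_n$.

For almost every flat, $F\cap\Omega$ lies in the support of the intensity. Rulings are preserved by affine isomorphisms, acting on both directions and points, and by averaging over a compact group. In particular, the orthogonal conjugates of a space of exponent $\beta$ form a $\beta$-ruling.

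**Lemma 3.4.** *A sequence of rulings on $\Omega$ whose intensities are uniformly bounded on each compact set has a subsequence converging vaguely to a ruling. The intensities converge to that of the limit. If the directions lie almost everywhere in a fixed closed subset of $G(E)$, the same holds in the limit.*

*Proof.* Since $G(E)$ is compact, we only have to show that the limit is a ruling. Let $p_V$ be the orthogonal projection onto $V$. We claim that a Radon measure $\pi$ is a ruling if and only if

$$\int\langle p_Vy,\nabla_x\varphi(V,x)\rangle\,d\pi=0$$

for all $y\in E$ and all compactly supported $\varphi$ with $\varphi$ and $\nabla_x\varphi$ continuous. This condition passes to vague limits.

It is clearly necessary. Conversely, disintegrate $\pi$ over the flat $F=x+V$, and take $\varphi=\chi(V,x-p_Vx)\psi(x)$, with $\psi$ in a countable dense family of test functions. The factor $\chi$ is constant along $F$. Hence almost every conditional measure has zero derivatives along $F$ on the convex set $F\cap\Omega$, and is a multiple of Lebesgue measure there. ∎

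Let $S_n(K,T)$ be the set of $x\in\mathbb S_{mn}$ with $|x|\le T$ which lie within distance $K$ of a matrix of rank at most $m$. On $S_n(K,T)\cap\Sigma_n$, all the $\lambda_i$ but one are bounded by $K\sqrt m$. Therefore, for fixed $K$ and $T\to\infty$,

$$\mu_n(S_n(K,T))=O\big(T^{1+\beta(n-1)}\big).\tag{4}$$

**Lemma 3.5.** *Almost every direction $V$ of a $\beta$-ruling of size $n\geq1$ satisfies*

$$V\subset\Sigma_n,\qquad\dim V\le d_n,\qquad\kappa(V)\le\beta(n-1).$$

*Proof.* Almost every flat $f+V$ lies in the closed cone $\Sigma_n$, and hence so does $V$. The ball of radius $T$ has intensity $O(T^{d_n})$, and its intersection with $f+V$ has volume of order $T^{\dim V}$. Fatou's lemma gives $\dim V\le d_n$.

Suppose now that $|f|\le K-1$. By dilation, the cone $\{x\in V:\operatorname{rank}x\le m\}$ contains at least $c_VT^{\kappa(V)+1}$ points of norm at most $T/2$ and at mutual distance at least 2. The unit balls of $V$ around these points, translated by $f$, lie in $S_n(K,T)$ for large $T$. Fatou's lemma and (4) give the last inequality, since $K$ is arbitrary. ∎

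### 3.2 Sending one eigenvalue to infinity

Let $n\ge2$, $N=m(n-1)$, $\mathbb M=\mathbb R^{N\times m}$ and $h=\dim\mathbb M$. We write the elements of $\mathbb S_{mn}$ as

$$[A,B,C]=\begin{pmatrix}A&B^T\\B&C\end{pmatrix},\qquad A\in\mathbb S_m,\ B\in\mathbb M,\ C\in\mathbb S_N,$$

and put $a=\langle A,I\rangle$. To a subspace $W\subset\mathbb S_{mn}$ we associate

$$U=\{(B,C):[0,B,C]\in W\},\qquad V'=\{C:(0,C)\in U\},$$

and the projection $\mathcal B$ of $U$ on $\mathbb M$. If all upper left corners $A$ of elements of $W$ are scalar, then

$$\dim\mathcal B+\dim V'=\dim U\ge\dim W-1.\tag{5}$$

Let $\nu$ be the image of $dB\,\mu_{n-1}(dZ)$ under $(B,Z)\mapsto(B,Z+BB^T)$. It is invariant under the group of affine maps

$$u_b(B,C)=(B+b,\ C+bB^T+Bb^T+bb^T),\qquad b\in\mathbb M,$$

which preserve $Z=C-BB^T$.

We call $\mathcal C\subset G(\mathbb S_{mn})$ *admissible* if it is closed and invariant under all congruences $W\mapsto gWg^T$ with $g$ invertible.

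**Lemma 3.6.** *Suppose that a $\beta$-ruling of size $n\geq 2$ has almost all its directions in an admissible set $\mathcal C$. Then there is a measure $\tau$ on pairs $(W,[aI,B,C])$, with $1\le a\le2$, such that:*

1. *Almost every $W$ belongs to $\mathcal C$, and its elements have scalar upper left corners.*
2. *The image $\sigma$ of $\tau$ under $(W,[aI,B,C])\mapsto(U,(B/a,C/a))$ is a ruling on $\mathbb M\times\mathbb S_N$. It is invariant under all $u_b$ and has intensity $\asymp\nu$.*
3. *The image of $\mathbf 1_{\{|B|\le1\}}\sigma$ under $(U,(B,C))\mapsto(V',C-BB^T)$ is a $\beta$-ruling of size $n-1$.*

*Proof.* Let $\Omega=\{a>0\}$, and set

$$g_t=\begin{pmatrix}t^{-1}I&0\\0&I\end{pmatrix},\qquad D_tx=g_txg_t,\qquad R_P=\exp\begin{pmatrix}0&-P^T\\P&0\end{pmatrix}\quad(P\in\mathbb M).$$

We first compute the limit of $\mu_n$ under $D_t$. Near $P=0$, the map $P\mapsto R_P\mathbb R^m$ is a chart of the Grassmannian. A matrix of $\Sigma_n$ with $\lambda_1>\lambda_2$ and top eigenspace in this chart is written $x=R_P[\lambda_1I,0,Z]R_P^T$. By invariance,

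$$\mu_n(dx)=j(P)\prod_{i=1}^{n-1}(\lambda_1-\lambda_i(Z))^\beta\,d\lambda_1\,dP\,\mu_{n-1}(dZ),$$

with $j$ smooth and positive. Put $\lambda_1=t^2\ell$ and $P=b/t$. As $t\to\infty$, locally uniformly in $(\ell,b,Z)$,

$$D_tx\longrightarrow[\ell I,\ \ell b,\ Z+\ell bb^T].\tag{6}$$

No other part of $\Sigma_n$ contributes to the limit. Indeed, let $x=[t^2A,tB,C]\in\Sigma_n$, with $[A,B,C]$ in a compact subset of $\Omega$. Then $\lambda_1/t^2$ is bounded above and below, and $\lambda_2$ is bounded above by interlacing with $C$. Choose a unit vector $v$ with $v^TAv\ge a$. Completing the square shows that the Rayleigh quotient of $x$ is bounded below on $\mathbb Rv\oplus\mathbb R^N$, uniformly in $t$. This space has codimension $m-1$, so it contains an eigenvector for $\lambda_n$. Thus $\lambda_2,\dots,\lambda_n$ are bounded, and $x=\lambda_1e+O(1)$, where $e$ is the top spectral projection. The lower right corner of $e$ is then $O(t^{-2})$, which means that $P=O(1/t)$.

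It follows that $t^{h-2-2\beta(n-1)}(D_t)_*\mu_n$ converges vaguely on $\Omega$. The limit $\mu^\infty$ is the image of $j(0)\,\ell^{\beta(n-1)}d\ell\,db\,\mu_{n-1}(dZ)$, $\ell>0$, under the right side of (6).

Now average the given ruling over the orthogonal group, apply $D_t$ with the same normalization, and restrict to $\Omega$. By Lemma 3.4, a subsequence converges to a ruling $\pi^\infty$ with intensity $\asymp\mu^\infty$ and directions in $\mathcal C$. Since $A$ is scalar on the support of $\mu^\infty$, it is scalar on almost every direction. The rescaled rulings are invariant under congruence by

$$g_tR_{b/t}g_t^{-1}\longrightarrow\begin{pmatrix}I&0\\b&I\end{pmatrix}.$$

Hence $\pi^\infty$ is invariant under congruence by this limit. When $A=aI$, that congruence preserves $a$ and acts on $(B/a,C/a)$ as $u_b$.

Let $\tau$ be the restriction of $\pi^\infty$ to $\{1\le a\le2\}$. By Fubini's theorem, Lebesgue measure on a flat is a mixture of Lebesgue measures on its slices $\{a=\text{const}\}$. Each slice is mapped affinely onto a flat of direction $U$, so $\sigma$ is a ruling. Its intensity is $\asymp\nu$ by the homogeneity of $\mu_{n-1}$. Finally, slice the flats of $\sigma$ by $\{B=\text{const}\}$. On each slice, $C\mapsto C-BB^T$ is a translation, and this gives the last statement. ∎

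The next lemma is the key step. It turns the repulsion between eigenvalues into an algebraic identity.

**Lemma 3.7.** *In Lemma 3.6, suppose that $\dim U>d_n-\beta$ almost everywhere. Then, almost everywhere, $BB^T\in V'$ for all $B\in\mathcal B$.*

*Proof.* We only consider flats of $\sigma$ on which $C-BB^T\in\Sigma_{n-1}$. They form a $u_b$-invariant set of full measure. Going to infinity along such a flat gives $-BB^T\in\Sigma_{n-1}$ for $B\in\mathcal B$. So the elements of $\mathcal B$ are conformal.

Given $K$ and $L$, let $\mathcal P_L$ be the set of pairs $(U,z)$, with $z=(B,C)$, such that

- (P1) the flat $z+U$ contains a point of norm at most $K$;
- (P2) $|z|\le L$;
- (P3) $\operatorname{dist}\big((0,BB^T),U\big)\ge L^2/K$.

Suppose that the conclusion fails for a set of flats of positive measure. For such a flat $f+U$ and for $K$ large, we have $|f|\le K$, and the set

$$\{y=(B,C)\in U:\ |y|<1,\ \operatorname{dist}((0,BB^T),U)>1/K\}$$

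is nonempty and open in $U$. For each $y$ in it, $(U,f+Ly)\in\mathcal P_L$ when $L$ is large. By Fatou's lemma we may therefore fix $K$, $c>0$ and an integer $D>d_n-\beta$ such that

$$\sigma(\mathcal P_L)\ge cL^D\qquad\text{for all large }L.\tag{7}$$

We claim that there is $K'$ such that $\mathcal P_L\cap u_{-b}\mathcal P_L=\emptyset$ whenever $L\ge K'$ and $|b|\ge K'$. Otherwise there are sequences $L\to\infty$ and $|b|\to\infty$, and pairs $(U,z)$ which lie in $\mathcal P_L$ together with their images under $u_b$. By (P2),

$$|b|\le2L,\qquad|bB^T+Bb^T+bb^T|\le2L.\tag{8}$$

By (P1), the flat $z+U$ contains points $p$ and $u_{-b}p'$ with $|p|,|p'|\le K$. Their difference is

$$\big(-b+O(1),\ bb^T+O(|b|)\big)\in U.\tag{9}$$

Along a subsequence, $b/|b|\to b_0$, $B/L\to B_0$, $|b|/L\to c_0$ and $U\to U_0$. Both $b$ and $B$ stay at bounded distance from $\mathcal B$, so $b_0$ and $B_0$ are conformal. Dividing (8) by $L|b|$ gives

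$$b_0B_0^T+B_0b_0^T+c_0b_0b_0^T=0.$$

By (3), $\operatorname{range}B_0\subset\operatorname{range}b_0$, and hence $B_0B_0^T=|B_0|^2b_0b_0^T$. Dividing (9) by $|b|^2$ gives $(0,b_0b_0^T)\in U_0$. Thus $(0,B_0B_0^T)\in U_0$, which contradicts (P3) and proves the claim.

Choose a $K'$-separated set of at least $c'L^h$ points $b$ in the ball $\{|b|\le L\}$. The sets $u_b\mathcal P_L$ are disjoint, and they all have the measure of $\mathcal P_L$. On their union, $|B|\le2L$. Moreover, since $u_b$ preserves $Z=C-BB^T$, condition (P2) shows that $Z/L\in S_{n-1}(1,O(L))$. By (4), (7) and homogeneity,

$$cc'L^{h+D}=O\big(L^h\,L^{d_{n-1}}\,L^{1+\beta(n-2)}\big)=O\big(L^{h+d_n-\beta}\big).$$

This contradicts $D>d_n-\beta$. ∎

From now on, "almost every $W$" refers to the restriction of $\tau$ to $\{|B|\le a\}$. Combining (5) with Lemmas 2.4 and 3.5–3.7, we obtain the following.

**Proposition 3.8.** *Let $n\ge2$. Suppose that a $\beta$-ruling of size $n$ has almost all its directions in an admissible set $\mathcal C$, whose elements have dimension greater than $d_n+1-\beta$. Then the spaces $V'$ are the directions of a $\beta$-ruling of size $n-1$. For almost every $W$, the space $\mathcal B$ is a factor space of $V'\subset\Sigma_{n-1}$, and with $r=\dim\mathcal B$ and $\delta=\delta(\mathcal B)$,*

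$$\dim W-1-r\le\dim V'\le d_{n-1},\qquad r-\delta\le\kappa(V')\le\beta(n-2).\tag{10}$$

Note that the first pair of inequalities ensures $\mathcal B\ne0$.

## 4 Gaussian models

**Theorem 4.1.** *Let $n\ge2$, $m\ge1$ and $\beta\ge1$ be integers. The following are equivalent.*

1. *There is a Gaussian model of type $(n,m,\beta)$.*
2. *There is a linear space $V\subset\Sigma_n$ of exponent $\beta$.*
3. *Either $\beta\in\{1,2,4\}$ and $\beta$ divides $m$, or $\rho(m)\ge\beta(n-1)$.*

*For non-integer $\beta>4$, each of the first two statements still implies $\rho(m)\ge\beta(n-1)$.*

Since $\rho(2^{4n-5})=8(n-1)$, this settles the octonionic exponent.

**Corollary 4.2.** *For $n\ge2$, a Gaussian model of type $(n,m,8)$ exists if and only if $2^{4n-5}$ divides $m$.*

Lemma 3.2 gives $1\Rightarrow2$. We prove $3\Rightarrow1$ in Section 4.1, and $2\Rightarrow3$ in Sections 4.2 and 4.3.

### 4.1 Models in any dimension

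If $\beta\in\{1,2,4\}$ divides $m$, take the real form of the classical ensemble, tensored with $I_{m/\beta}$.

Suppose that $\rho(m)\ge\beta(n-1)$, and let $J_1,\dots,J_{\beta(n-1)}$ be orthonormal in a Hurwitz space. Take independent standard Gaussians $g_i,g_{il}$. Let $X$ be the symmetric block tridiagonal matrix with diagonal entries $g_iI$ and subdiagonal entries

$$Y_i=\frac1{\sqrt2}\sum_{l=1}^{\beta(n-i)}g_{il}J_l,\qquad1\le i<n.$$

Each $Y_i/|Y_i|$ is orthogonal. Set $O_1=I$ and $O_{i+1}=Y_iO_i/|Y_i|$. Conjugation by $\operatorname{diag}(O_i)$ transforms $X$ into $T\otimes I_m$, where $T$ is tridiagonal with independent entries $T_{ii}=g_i$ and $T_{i+1,i}=|Y_i|\sim\chi_{\beta(n-i)}/\sqrt2$. By the theorem of Dumitriu and Edelman [4], the eigenvalues of this matrix $T$ have law (1). ∎

### 4.2 The obstruction

For $\beta=1$ there is nothing to prove. Let $\beta>1$ be real, and let $V$ have exponent $\beta$. Apply Proposition 3.8 to the orthogonal conjugates of $V$, with $\mathcal C$ the set of all subspaces of dimension $d_n$. By (10), almost everywhere,

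$$r\ge\beta(n-1),\qquad\delta\ge r-\beta(n-2)\ge\beta.$$

In particular $\rho(m)\ge\beta$. For $\beta=2$ and $\beta=4$, this says that $\beta$ divides $m$.

Now let $\beta\ge3$ and suppose that $\rho(m)<\beta(n-1)$. Then $r>\rho(m)$, which excludes the first case of Lemma 2.4(3). So $\mathcal B$ lies in a block of $V'$ of some size $k\ge2$. Lemma 2.4(2) and (10) give

$$\beta(n-1)\le r\le4k\le\beta(n-2)+4.\tag{11}$$

This is impossible for $\beta>4$. The theorem is thus proved except for $\beta=3$.

### 4.3 The exponent 3

Here we repeat the descent and follow the block. At each step its dimension drops by 4, while the bound on $\kappa$ drops by 3.

**Lemma 4.3.** *Let $\beta=3$ and $n,k\ge2$, and suppose that $s=4(k-1)-3(n-2)$ belongs to $\{1,2,3\}$. There is no $3$-ruling of size $n$ in which almost every direction has a block of size $k$ and has dimension at least $d_n$ (if $s=1$) or $d_n-1$ (if $s=2,3$).*

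*Proof.* We argue by induction on $s$. The subspaces with these two properties form an admissible set. Indeed, the copies of $\mathbb H$ and the spaces of dimension $4k$ vary in compact sets, and a block $\mathcal Q$ of $W$ gives the block $g\mathcal Q$ of $gWg^T$. If the ruling exists, Proposition 3.8 applies, because $d_n-1>d_n+1-\beta$.

Almost every $W$ has a block $\mathcal Q$ of size $k$. Write its elements as $\binom\alpha\gamma$, with $\alpha$ of size $m\times m$. Each $\alpha\alpha^T$ is scalar by Lemma 3.6(1). So the matrices $\alpha$ form a Hurwitz space stable under right multiplication by $\mathbb H$. By Lemma 2.2, this space is either $0$ or $\alpha_0\mathbb H$, with $\alpha_0$ orthogonal. Accordingly,

$$\mathcal Q_0=\Big\{\gamma:\binom0\gamma\in\mathcal Q\Big\}$$

is a block of $V'$ of size $k$ or $k-1$. Since $4(k-1)>3(n-2)\ge\kappa(V')$, all blocks of $V'$ have size at most $k-1$. We are therefore in the second case.

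Polarizing between $\binom0\gamma$ and an element $\binom{\alpha_0}{\gamma_0}$ of $\mathcal Q$ shows that $\mathcal Q_0\alpha_0^T\subset\mathcal B$. For a nonzero $B\in\mathcal Q_0\alpha_0^T$, the space $\mathcal A_B$ contains $\alpha_0\mathbb H\alpha_0^T$, so it has dimension 4.

If $\delta\le2$, then $r\le3(n-2)+2$ by (10). If $\delta\ge3$, Lemma 2.4(3) shows that either $r=4$ or $\mathcal B$ lies in a block of $V'$. In both of these cases $r\le4(k-1)=3(n-2)+s$. Hence $r\le3(n-2)+\max(s,2)$ always, and (10) yields

$$\dim V'-d_{n-1}\ge(\dim W-d_n)+3-\max(s,2).$$

For $s=1$ the right side is positive, which contradicts (10). For $s=2$ we get $\dim V'\ge d_{n-1}$, and for $s=3$ we get $\dim V'\ge d_{n-1}-1$. In these two cases the definition of $s$ forces $k\ge3$ and $n\ge4$. The ruling with directions $V'$ then contradicts the lemma for $(n-1,k-1,s-1)$. ∎

We return to (11) with $\beta=3$. It gives $4k\in\{3(n-1),\,3(n-1)+1\}$, so $k$ does not depend on $W$. By (10), it also gives $\dim V'\ge d_{n-1}-1$. Since $4(k-1)-3(n-3)\in\{2,3\}$, the ruling of size $n-1$ with directions $V'$ contradicts Lemma 4.3. This ends the proof of Theorem 4.1. ∎

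### 4.4 The dimension 3 case

By Lemma 3.2, a Gaussian model can exist only if $\beta n(n-1)/2$ is an integer. So the exponents which occur for every $n$ are exactly the positive integers. For a given $n$ there may be others.

**Theorem 4.4.** *Let $\beta>0$. A Gaussian model of type $(3,m,\beta)$ exists for some $m$ if and only if $3\beta$ is an integer. In that case, any $m$ with $\rho(m)\ge3\beta+1$ will do.*

*Proof.* We have just seen the necessity. Let $k=3\beta$, and let $I,J_1,\dots,J_k$ be orthonormal in a Hurwitz space. For $p,x,y\in\mathbb R$ and $z$ in Euclidean $\mathbb R^k$, set $Y=xI+\sqrt3\sum z_lJ_l$ and

$$\Lambda(p,x,y,z)=\begin{pmatrix}pI&yI&Y^T\\yI&xI&0\\Y&0&yI\end{pmatrix}.$$

By Schur complements, $\det\Lambda=(pxy-x^3-y^3-3x|z|^2)^m$. The matrix $\Lambda_0=\Lambda(3,1,1,0)$ is positive definite with determinant 1. The symmetric matrix $M=-\Lambda_0^{-1/2}\Lambda(0,x,y,z)\Lambda_0^{-1/2}$ depends linearly on $(x,y,z)$, and

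$$\det(tI-M)=\det\Lambda(3t,t+x,t+y,z)=(t^3-3Qt-2u)^m,$$

where $Q=x^2-xy+y^2+|z|^2$ and $2u=x^3+y^3+3x|z|^2$. In terms of $w=\frac12(x+y)+\frac{i\sqrt3}2(x-y)\in\mathbb C$,

$$Q=|w|^2+|z|^2,\qquad u=\operatorname{Re}\big[w\,(Q+e^{-i\pi/3}|z|^2)\big].$$

Let the $k+2$ real coordinates of $(w,z)$ be independent centered Gaussians of variance $1/6$. Then $6Q\sim\chi^2_{k+2}$, the ratio $\xi=|z|^2/Q$ and the argument of $w$ are independent, and $\mathbb P(\xi\le s)=s^{k/2}$. Since $(1-\xi)(1+\xi+\xi^2)=1-\xi^3$,

$$v:=uQ^{-3/2}=\sqrt{1-\xi^3}\,\cos\phi,$$

with $\phi$ uniform and independent of $(Q,\xi)$. Now $\mathbb P(\xi^3\le s)=s^{\beta/2}$. So $v$ is the real part of a point $\zeta$ of the unit disc with density proportional to $(1-|\zeta|^2)^{\beta/2-1}$, and $v$ has density proportional to $(1-v^2)^{(\beta-1)/2}$.

Write $v=\cos3\theta$ with $0\le\theta\le\pi/3$, and put $R=\sqrt{6Q}$. The eigenvalues of $M$ are $2\sqrt Q\cos(\theta+2\pi j/3)$, $j=0,1,2$. Thus $(R,\theta)$ are their polar coordinates in the plane $\sum\lambda_i=0$. Their law is proportional to

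$$(R^3\sin3\theta)^\beta e^{-R^2/2}\,R\,dR\,d\theta,$$

and $R^3\sin3\theta$ is a constant multiple of $\Delta(\lambda)$. Hence $M+gI/\sqrt3$, with $g$ an independent standard Gaussian, is the required model. ∎

**Remark 4.5.** Taking $k=1$ and $m=2$, we obtain a $3\times3$ complex Hermitian Gaussian matrix whose eigenvalues have exactly the law (1) with $\beta=1/3$.

### 4.5 Dyson processes

Let $X$ be a Gaussian model, $V$ the space given by Lemma 3.2, and $\mathrm L$ the Laplace operator of $V$. We say that the spectrum of Brownian motion on $V$ is a *Dyson process* if $\mathrm L$ acts on symmetric polynomials of the eigenvalues as

$$\mathrm L_\beta=\sum_i\partial_i^2+\beta\sum_{i\ne j}\frac{\partial_i}{\lambda_i-\lambda_j}.$$

**Theorem 4.6.** *Let $X$ be a Gaussian model of type $(n,m,\beta)$, with $n\ge3$ and $\beta>0$. Suppose that the spectrum of Brownian motion on $V$ is a Dyson process, or that $\mathbb EX^2$ is a multiple of $I$. Then $\beta\in\{1,2,4\}$, and $V$ is a Jordan algebra isomorphic to the $n\times n$ Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ respectively.*

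*Proof.* Let $f(x)=\sum\lambda_i^3=\langle x^2,x\rangle$. The carrés du champ of $\mathrm L$ and $\mathrm L_\beta$ are

$$\Gamma(f,f)=9|p_V(x^2)|^2,\qquad\Gamma_\beta(f,f)=9|x^2|^2.$$

Under the first assumption they coincide. Under the second, $\mathbb EX^2=(d_n/n)I$, so that

$$\mathrm Lf=6\langle x,\mathbb EX^2\rangle=\big(6+3\beta(n-1)\big)\sum\lambda_i=\mathrm L_\beta f.$$

Integrating by parts, first against the Gaussian measure and then against (1),

$$\mathbb E\,\Gamma(f,f)=\mathbb E\big[f\,(3f-\mathrm Lf)\big]=\mathbb E\big[f\,(3f-\mathrm L_\beta f)\big]=\mathbb E\,\Gamma_\beta(f,f).$$

In both cases $x^2\in V$ for all $x\in V$. Thus $V$ is a Euclidean Jordan algebra of rank $n$.

This algebra is simple. Otherwise, let $e$ be the unit of a proper nonzero ideal. The component of $X$ along $e$ is an independent Gaussian, which shifts some eigenvalues and leaves the others fixed. Two distinct eigenvalues would then be within distance $\varepsilon$ with probability at least $c\varepsilon$, whereas (1) gives $O(\varepsilon^{1+\beta})$.

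By [13], a simple Euclidean Jordan algebra of rank $n\ge3$ consists of the $n\times n$ Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or over the octonions with $n=3$. By [1], the last one is not isomorphic to a Jordan algebra of real matrices. The equality $\dim V=d_n$ then identifies $\beta$. ∎

## 5 Some remarks

The obstruction in Theorem 4.1 does not require Gaussian entries or an exact law. Suppose that a random matrix has a density on a linear space $V\subset\Sigma_n$ which is bounded above and below near 0, and that the density of its eigenvalues is comparable to $\Delta^\beta$ near 0. By homogeneity $V$ has exponent $\beta$, so for integer $\beta$ condition (2) must hold.

The assumption $\beta>1$ in Section 4.2, which allows us to apply Lemma 3.7, reflects an actual phenomenon. Consider the real form of

$$\begin{pmatrix}a&v^*\\v&cI_2\end{pmatrix},\qquad a,c\in\mathbb R,\quad v\in\mathbb C^2,$$

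a bordered matrix of the kind studied by Forrester and Rains [10]. Here $\lambda_2=c$, $\lambda_1+\lambda_3=a+c$ and $v^*v=(\lambda_1-c)(c-\lambda_3)$, and a change of variables shows that this space has exponent 1. Yet its lower right corners are scalar, so they do not include the products $vv^*$ with $v\neq0$.

Non-integer exponents are only partly covered by our results. We do not know the smallest multiplicity for them in Theorem 4.4, nor whether any of them has a Gaussian model when $n\ge4$.
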